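# MOCHA: The Component Complexity of Switching Kalman Filters

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how many Gaussian components are needed to filter a switching linear dynamical system. With $K$ modes, the exact posterior after $T$ steps has $K^T$ components, and particle approximations need $\mathrm{poly}(1/\varepsilon)$ components to reach error $\varepsilon$. We introduce MOCHA, a deterministic filter that groups hypotheses by their recent modes and keeps a small moment-matched subset of each group. For well-conditioned, detectable systems in dimension $d$ and arbitrary bounded data, it attains total variation error $\varepsilon$ with $\exp O\big(\sqrt{\log(T/\varepsilon)\log K\log d}\big)$ components over a wide range of dimensions. We prove that this exponent is optimal up to a constant, even among mixtures with signed weights and arbitrary covariances. For a fixed model with positive transition probabilities, $\mathrm{polylog}(1/\varepsilon)$ components suffice uniformly in time.

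## 1 Introduction

A switching linear dynamical system is a linear Gaussian state-space model whose parameters are selected by a hidden Markov chain. Such models are standard in machine learning (Ghahramani & Hinton, 2000), target tracking (Blom & Bar-Shalom, 1988), and econometrics (Kim, 1994). They also include linear systems with Gaussian-mixture noise (Sorenson & Alspach, 1971). The obstacle to using them has been known since Ackerson & Fu (1970): exact inference requires a separate Kalman filter for every mode sequence.

Practical filters therefore reduce the mixture after each observation. Generalised pseudo-Bayes and interacting multiple model filters merge hypotheses with a common recent history (Tugnait, 1982; Blom & Bar-Shalom, 1988), and other methods merge greedily (Runnalls, 2007). Rao–Blackwellised particle filters keep $N$ random hypotheses and converge at rate $N^{-1/2}$ (Chen & Liu, 2000; Doucet et al., 2001). On the negative side, approximate inference is NP-hard when the conditioning of the model is unrestricted (Lerner & Parr, 2001).

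These results leave a basic question open: how many components does a well-conditioned system require? To our knowledge, no hypothesis-reduction filter was known to converge faster than polynomially, and no matching lower bound was known for general Gaussian mixtures.

We answer the question using MOCHA (**Mo**ment-matched **C**oresets of **H**ypotheses **A**lgorithm). Our contributions are as follows.

1. On every bounded data sequence, MOCHA approximates the posterior and the marginal likelihood with error decaying super-polynomially in the number of components (Thm. 1). For fixed $K$, inverse-polynomial accuracy takes $T^{1+o(1)}$ time, even in dimension $T^{o(1)}$.
2. With periodic restarts, the number of components can be made independent of the horizon (Thm. 2).
3. No Gaussian mixture does substantially better (Thm. 3). Over a wide range of parameters, the optimal number of components is $\exp\Theta\big(\sqrt{\log(1/\varepsilon)\log K\log d}\big)$ (Cor. 2).

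**Notation.** We write $[K]=\{1,\dots,K\}$. We use $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, and $\|\cdot\|_1$ for the $L^1$ norm of a density. The positive constants $c$ and $C$ may change between occurrences and depend only on the parameter $\kappa$ of Def. 1. Runtimes count real arithmetic operations, including $\exp$ and $\log$.

## 2 Weighted Coreset Filtering

Let $z_1,z_2,\dots$ be a Markov chain on $[K]$, $K\ge2$, with transition matrix $\Pi$. States $x_t\in\mathbb R^d$ and observations $y_t$ follow
$$x_t=A_{z_t}x_{t-1}+b_{z_t}+\mathcal N(0,Q_{z_t}),\qquad y_t=M_{z_t}x_t+\mathcal N(0,V_{z_t}),$$
with independent noises and $x_0\sim\mathcal N(b_0,Q_0)$.

Our target is the unnormalised filter $\gamma_t(z,x)=p(z_t=z,x_t=x,y_{1:t})$. Its mass $\|\gamma_t\|_1$ is the marginal likelihood, and $\pi_t=\gamma_t/\|\gamma_t\|_1$ is the posterior. It obeys $\gamma_t=F_t\gamma_{t-1}$, where the positive linear operator $F_t$ applies the transition kernel and multiplies by the likelihood of $y_t$. Here $\gamma_0$ is the law of $x_0$, and $F_1$ uses the law of $z_1$.

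Each mode path $z_{1:t}$ defines a *hypothesis* $\mathbf 1\{z=z_t\}\varphi(x)$, where $\varphi$ is the Gaussian density of $x_t$ given $(z_{1:t},y_{1:t})$. The operator $F_{t+1}$ maps a hypothesis to a nonnegative combination of its $K$ extensions, each computed by one Kalman update.

**Definition 1 (Regular system).** For $\kappa\ge2$, the system is *$\kappa$-regular* if $\|A_z\|,\|M_z\|\le\kappa$, the spectra of $Q_0,Q_z,V_z$ lie in $[1/\kappa,\kappa]$, and all mode paths $z_{1:n}$ and vectors $x_{0:n}$ satisfy
$$\sum_{t=0}^n|x_t|^2\le\kappa\Big(|x_0|^2+\sum_{t=1}^n\big(|x_t-A_{z_t}x_{t-1}|^2+|M_{z_t}x_t|^2\big)\Big).\tag{1}$$

Condition (1) expresses uniform detectability. It holds with constant $(1-a)^{-2}$ if all $\|A_z\|\le a<1$, by Young's convolution inequality. It also holds for unstable dynamics if $M_z^\top M_z\succeq I/\kappa$.

Throughout, the system is $\kappa$-regular and $|b_0|,|b_z|\le B$ for some $B\ge1$. Except in Thm. 2, the data are any fixed sequence with $|y_t|\le B$ for $t\le T$.

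### 2.1 From local accuracy to posterior accuracy

A small additive error can be dangerous, since later observations may favour exactly the hypotheses that were discarded. Our first result, proved in App. B, shows that *relative* accuracy on one ball protects against all future bounded data.

**Lemma 1 (Approximate filter guarantee).** Let $0<\eta\le1/(4T)$ and $R=C\big(B+\sqrt{d+\log(1/\eta)}\big)$ with $C$ sufficiently large. Let $\mu_0=\gamma_0$. Suppose each $\mu_t$, $t\in[T]$, is a nonnegative combination of time-$t$ hypotheses with
$$|\mu_t-F_t\mu_{t-1}|\le\eta\,F_t\mu_{t-1}\quad\text{on }[K]\times\{|x|\le R\}.$$
Then $\|\mu_t-\gamma_t\|_1\le8\eta T\|\gamma_t\|_1$ for all $t\le T$.

### 2.2 Nonnegative weighting via moment matching

A Gaussian density can be written as $\varphi(x)=\exp\langle\theta,u(x)\rangle$, where $u(x)$ lists the $D=\binom{d+2}{2}$ monomials of degree at most two. We call $\theta\in\mathbb R^D$ its *key*. For an order $s\ge1$, Alg. 1 uses Carathéodory's elimination to retain at most $J=\binom{s+D}{s}$ keys while preserving all their moments up to order $s$.

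> **Algorithm 1: RECOMBINE**
>
> **Input:** weights $w_j\ge0$, keys $\theta_j$, order $s$.
>
> While more than $J$ weights are positive:
> 1. Choose $J+1$ of them. Find $a\ne0$ supported on these indices with $\sum_ja_j\theta_j^\alpha=0$ for every monomial $\theta^\alpha$ of degree at most $s$.
> 2. Set $w\gets w-\big(\min_{j:a_j>0}w_j/a_j\big)a$.
>
> **Return** $\hat w=w$.

The vector $a$ exists because there are only $J$ equations, and it has a positive entry because $\sum_ja_j=0$. Each iteration thus removes a key and keeps the weights nonnegative. App. C bounds the resulting error.

**Lemma 2 (Recombination guarantee).** Let $\varphi_j$ have key $\theta_j$. At any $x$ with $\max_j|\log\varphi_j(x)-\log\varphi_1(x)|\le\delta\le1$,
$$\Big|\sum_j(\hat w_j-w_j)\varphi_j(x)\Big|\le8\delta^{s+1}\sum_jw_j\varphi_j(x).$$

### 2.3 Shrinking the keys via binning

Lem. 2 needs groups of nearby keys. A grid on key space would have exponentially many cells in $D$. Grouping by recent modes avoids this cost, as we prove in App. D.

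**Lemma 3 (Binning guarantee).** Suppose two mode paths of length $t\le T$ share their last $L$ modes, and let $\varphi,\varphi'$ be their Gaussian densities. If $R\ge B+\sqrt d$, then
$$\sup_{|x|\le R}|\log\varphi(x)-\log\varphi'(x)|\le CR^2e^{-cL}.$$

### 2.4 Summary of the methodology

> **Algorithm 2: MOCHA**
>
> **Input:** depth $L$, order $s$. Set $\mu_0=\gamma_0$.
>
> For $t=1,2,\dots$:
> 1. Compute $F_t\mu_{t-1}$ by Kalman updates.
> 2. Bin its hypotheses by their last $\min(L,t)$ modes.
> 3. Apply RECOMBINE to each bin to obtain $\mu_t$.
> 4. Report $\hat\pi_t=\mu_t/\|\mu_t\|_1$ and the likelihood estimate $\|\mu_t\|_1$.

MOCHA retains at most
$$N=K^L\binom{s+D}{s}$$
hypotheses. Each step takes at most $KN$ Kalman updates and $O(KN^4)$ further operations. The gain comes from using depth and order together: $\log N$ is at most $L\log K+s\log(D+1)$, whereas the error decays exponentially in the *product* $Ls$.

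## 3 Approximation Guarantees

Combining the three lemmas gives our main upper bound, proved in App. E. It places no assumption on $\Pi$.

**Theorem 1 (MOCHA guarantee).** Let $\varepsilon\in(0,1/e]$ and $\lambda=\log(T/\varepsilon)$. There is a constant $C$ such that, whenever
$$L\ge C\log(2dB\lambda)+C\lambda/s,\tag{2}$$
every $t\le T$ satisfies
$$\|\hat\pi_t-\pi_t\|_1\le\varepsilon\qquad\text{and}\qquad\Big|\frac{\|\mu_t\|_1}{p(y_{1:t})}-1\Big|\le\varepsilon.$$

**Corollary 1 (Super-polynomial error decay).** The conclusion of Thm. 1 can be achieved with either of the bounds
$$N\le(2dB\lambda)^{C\log K}(\lambda+2)^D,\tag{3}$$
$$\log N\le C\sqrt{\lambda\log K\log(2d)}+C\log K\log(2dB\lambda).\tag{4}$$

*Proof.* Take the least integer $L$ satisfying (2). For (3), set $s=\lceil\lambda\rceil$ and use $J\le(s+1)^D$. For (4), set $s=\lceil\sqrt{\lambda\log K/\log(2d)}\rceil$ and use $J\le(D+1)^s\le(2d)^{2s}$. ∎

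For example, fix $K$ and $\kappa$, and let $B$ and the state and observation dimensions be $T^{o(1)}$. By (4), error $T^{-a}$ takes total time $T^{1+o(1)}$ for every fixed $a$. Tab. 1 compares (3) with earlier rates.

**Table 1: Error as a function of storage $N$ for a fixed model and horizon.** Earlier rates are in the metrics and under the assumptions of their sources.

| Method | Error |
|---|---|
| Rao–Blackwellised particle filter | $O(N^{-1/2})$ |
| Sequential quasi-Monte Carlo (Gerber & Chopin, 2015) | $o(N^{-1/2})$ |
| Gaussian PSD filter (Cantelobre et al., 2024) | $O(N^{-1})$ |
| MOCHA | $\exp(-N^{\Omega(1)})$ |

### 3.1 Guarantees over an infinite horizon

To remove the dependence on $T$, start a copy of MOCHA at each time $u\in\{0,W,2W,\dots\}$ and run it on $y_{u+1},\dots,y_{u+2W}$. Copies with $u>0$ use the prior $x_u\sim\mathcal N(0,I)$ and a uniform $z_{u+1}$. At most two copies process any observation.

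Gaussian observations are unbounded over an infinite horizon, so we now allow any random observation process with
$$\sup_t\mathbb E\exp\big((|y_t|-B)_+^2/\kappa\big)\le2.\tag{5}$$
This covers bounded deterministic data. By Gaussian concentration, it also covers data from any switching system with all $\|A_z\|<1$, after enlarging $B$ and $\kappa$. App. F proves the following.

**Theorem 2 (Horizon-free guarantees).** Assume (5) and let $\varepsilon\in(0,1/e]$. In each case below, there is a $W$ for which the conclusion holds whenever (2) holds with the stated $\lambda$ and a sufficiently large $C$.

(a) *Filtering.* Suppose $\Pi_{\min}=\min_{z,z'}\Pi_{zz'}>0$, and let $\lambda=B^2+d+\log\frac1{\Pi_{\min}\varepsilon}$. The output of the older running copy satisfies
$$\sup_{t\ge1}\mathbb E\|\hat\pi_t-\pi_t\|_1\le\varepsilon.$$

(b) *Forecasting.* Suppose the data follow the model and $\sup_t\mathbb E|x_t|^2\le B^2$. Let $\Pi$ be arbitrary and $\lambda=\log(dBK/\varepsilon)$. For every multiple $n$ of $W$, the younger copy's predictive density $\hat p_t$ for $y_t$ satisfies
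$$\frac1n\sum_{t=1}^n\mathbb E\|\hat p_t-p(y_t=\cdot\mid y_{1:t-1})\|_1\le\varepsilon.$$

By (3), part (a) needs only $\mathrm{polylog}(1/\varepsilon)$ components for a fixed model, even if that model is misspecified.

### 3.2 A matching lower bound

Merging filters can create Gaussians that are not hypotheses, so a general lower bound must allow arbitrary means and covariances. Our next result, proved in App. G, also allows negative weights.

**Theorem 3 (Gaussian mixture lower bound).** Let $k,r\ge1$ be integers with $q=K^k\ge81$, and let $d\ge r^2q^3$. There is a $4$-regular system with $K$ modes, dimension $d$, and $B=1$ with the following property. At time $n=2rk$ and for every data sequence, any real linear combination of $N$ Gaussian densities within $L^1$ distance $e^{-8r(rk+\log q)}$ of $p(x_n\mid y_{1:n})$ has
$$N\ge(q/9)^r\ge q^{r/2}.$$

Let $N^*(\varepsilon,d,K)$ be the least $N$ such that $p(x_t\mid y_{1:t})$ is always within $L^1$ distance $\varepsilon$ of some mixture of $N$ Gaussians. Here "always" ranges over $4$-regular systems with $K$ modes in dimension $d$, offsets and data bounded by $B=1$, and times $t\le1/\varepsilon$.

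**Corollary 2 (Component complexity).** There is an absolute constant $d_0$ such that, if $d\ge\max\{d_0,K^6,\log^2(1/\varepsilon)\}$ and $6\log K\log d\le\log(1/\varepsilon)$, then
$$\log N^*(\varepsilon,d,K)=\Theta\Big(\sqrt{\log(1/\varepsilon)\,\log K\,\log d}\Big),$$
with absolute implied constants.

*Proof.* Write $\ell=\log(1/\varepsilon)$. The upper bound is (4), whose second term is $O(\log K\log d)=O(\sqrt{\ell\log K\log d})$.

For the lower bound, take the largest $k$ with $q=K^k\le d^{1/6}$. Then $k\ge1$ and $q\ge d^{1/12}\ge81$ for $d_0=81^{12}$. Put $r=\lfloor\sqrt{\ell/(16k)}\rfloor$. Since $\ell/k\ge36\log^2K>16$, we have $r\ge1$. Moreover,
$$r^2q^3\le\ell\sqrt d\le d,\qquad8r^2k\le\ell/2,\qquad8r\log q\le2\sqrt{\ell\log K\log q}\le\ell/3.$$
Thm. 3 therefore applies at time $2rk\le\ell\le1/\varepsilon$ and gives
$$\log N^*\ge\tfrac r2\log q\ge\tfrac1{16}\sqrt{\ell\log K\log q}\ge\tfrac1{56}\sqrt{\ell\log K\log d}.\qquad∎$$

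For fixed $K$, it follows that $\varepsilon^{-o(1)}$ components suffice if $d=\varepsilon^{-o(1)}$, while $\varepsilon^{-\Omega(1)}$ are necessary if $d=\varepsilon^{-\Omega(1)}$.

### 3.3 Additional related work

The closest algorithmic idea is the local recombination of Litterer & Lyons (2012), which Lee & Lyons (2016) applied to filtering. They match moments of point particles within spatial patches. We apply recombination to the natural parameters of Gaussian hypotheses and take our bins from generalised pseudo-Bayes filters. Lem. 2 uses the Taylor argument of the fast Gauss transform (Greengard & Strain, 1991). Schröder & Mackey (2026) likewise use recentred keys and a binomial count of Taylor terms to bound the size of weighted coresets for attention.

Boyen & Koller (1998) control the accumulation of projection errors given a bound on the error of each projection. Lacoste-Julien et al. (2015) select particles by kernel herding. Grid filters (Kitagawa, 1987) can converge rapidly for smooth densities, but their size is exponential in $d$. Recent mixture-based designs include Tsampourakis & Elvira (2026), Kim et al. (2026), and Yang et al. (2026).

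Ma et al. (2024) use moment matrices to bound the approximation power of Gaussian *location* mixtures. To handle arbitrary covariances, we borrow the partial derivative matrix of Nisan & Wigderson (1996) and the unequal block sizes of Limaye et al. (2021).

## 4 Conclusions

We introduced MOCHA and used it to identify the number of Gaussian components needed to filter a regular switching system, up to a constant in the exponent. The same filter runs in almost-linear time in subpolynomial dimension and admits horizon-free guarantees.

Several limitations remain. We require nondegenerate noise and exact arithmetic, the constants deteriorate with $\kappa$, and we have not evaluated the method empirically. For fixed $d$, we do not determine the best power of $\log(1/\varepsilon)$. Finally, Thm. 3 concerns Gaussian mixtures and leaves open whether other representations allow faster inference.

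## References

- Ackerson & Fu (1970). On state estimation in switching environments. *IEEE Trans. Automat. Control*.
- Blom & Bar-Shalom (1988). The interacting multiple model algorithm for systems with Markovian switching coefficients. *IEEE Trans. Automat. Control*.
- Boyen & Koller (1998). Tractable inference for complex stochastic processes. *UAI*.
- Cantelobre, Ciliberto, Guedj & Rudi (2024). Closed-form filtering for non-linear systems. arXiv.
- Chen & Liu (2000). Mixture Kalman filters. *JRSS B*.
- Demko, Moss & Smith (1984). Decay rates for inverses of band matrices. *Math. Comp.*
- Douc, Fort, Moulines & Priouret (2009). Forgetting the initial distribution for hidden Markov models. *Stoch. Process. Appl.*
- Doucet, Gordon & Krishnamurthy (2001). Particle filters for state estimation of jump Markov linear systems. *IEEE Trans. Signal Process.*
- Gerber & Chopin (2015). Sequential quasi Monte Carlo. *JRSS B*.
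- Ghahramani & Hinton (2000). Variational learning for switching state-space models. *Neural Comput.*
- Greengard & Strain (1991). The fast Gauss transform. *SIAM J. Sci. Stat. Comput.*
- Kim (1994). Dynamic linear models with Markov-switching. *J. Econometrics*.
- Kim, Chang, Forger & Kim (2026). An adaptive split-combine Gaussian mixture filter for nonlinear and multimodal state estimation. arXiv:2608.04430.
- Kitagawa (1987). Non-Gaussian state-space modeling of nonstationary time series. *JASA*.
- Kleptsyna & Veretennikov (2008). On discrete time ergodic filters with wrong initial data. *Probab. Theory Relat. Fields*.
- Lacoste-Julien, Lindsten & Bach (2015). Sequential kernel herding: Frank–Wolfe optimization for particle filtering. *AISTATS*.
- Lee & Lyons (2016). The adaptive patched cubature filter and its implementation. *Commun. Math. Sci.*
- Lerner & Parr (2001). Inference in hybrid networks: theoretical limits and practical algorithms. *UAI*.
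- Limaye, Srinivasan & Tavenas (2021). Superpolynomial lower bounds against low-depth algebraic circuits. *FOCS*.
- Litterer & Lyons (2012). High order recombination and an application to cubature on Wiener space. *Ann. Appl. Probab.*
- Ma, Wu & Yang (2024). On the best approximation by finite Gaussian mixtures. arXiv.
- Nisan & Wigderson (1996). Lower bounds on arithmetic circuits via partial derivatives. *Comput. Complexity*.
- Runnalls (2007). Kullback–Leibler approach to Gaussian mixture reduction. *IEEE Trans. Aerosp. Electron. Syst.*
- Schröder & Mackey (2026). WildCat: Near-linear attention in theory and practice. arXiv:2602.10056.
- Sharan, Kakade, Liang & Valiant (2018). Prediction with a short memory. *STOC*.
- Sorenson & Alspach (1971). Recursive Bayesian estimation using Gaussian sums. *Automatica*.
- Tsampourakis & Elvira (2026). A Gaussian sum filter for unifying Gaussian and particle filters. arXiv:2605.21698.
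- Tugnait (1982). Detection and estimation for abruptly changing systems. *Automatica*.
- Yang, Fearnhead & Grose (2026). Bagel: A fast Bayesian online changepoint detection algorithm for linear models via posterior merging. arXiv:2611.03230.

## A Background on Gaussian Paths

We record a version of the decay bound for inverses of band matrices (Demko et al., 1984). Given $(z_{1:n},y_{1:n})$, the path $x_{0:n}$ has law $\mathcal N(H^{-1}h,H^{-1})$, where
$$x^\top Hx=|Q_0^{-1/2}x_0|^2+\sum_{t=1}^n\Big(|Q_{z_t}^{-1/2}(x_t-A_{z_t}x_{t-1})|^2+|V_{z_t}^{-1/2}M_{z_t}x_t|^2\Big),$$
$$h_t=Q_{z_t}^{-1}b_{z_t}+M_{z_t}^\top V_{z_t}^{-1}y_t-A_{z_{t+1}}^\top Q_{z_{t+1}}^{-1}b_{z_{t+1}}.$$
For $t=n$ the last term of $h_t$ is absent. For $t=0$ the first two terms are replaced by $Q_0^{-1}b_0$, and we set $y_0=0$.

The matrix $H$ is block tridiagonal. Its block row $t$ and the vector $h_t$ depend on the modes only through $z_t,z_{t+1}$, and $|h_t|\le C(B+|y_t|)$. Regularity gives $\kappa^{-2}I\preceq H\preceq\beta I$ with $\beta=4\kappa^3$. Hence $E=I-H/\beta$ satisfies $\|E\|\le\rho:=1-1/(4\kappa^5)$, and
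$$H^{-1}=\beta^{-1}\sum_{j\ge0}E^j.\tag{6}$$

Block $(t,v)$ of $E^j$ vanishes for $j<|t-v|$, so $\|(H^{-1})_{tv}\|\le\kappa^2\rho^{|t-v|}$. The conditional mean $m_{t|n}$ and covariance $P_{t|n}$ of $x_t$ therefore satisfy
$$|m_{t|n}|\le C\sum_{v=0}^n\rho^{|t-v|}(B+|y_v|),\qquad\beta^{-1}I\preceq P_{t|n}\preceq\kappa^2I.\tag{7}$$
Gaussian concentration then gives
$$\mathbb P\Big(|x_t|>|m_{t|n}|+\kappa\sqrt d+\kappa\sqrt{2\log(1/\eta)}\;\Big|\;z_{1:n},y_{1:n}\Big)\le\eta.\tag{8}$$

## B Proof of Lem. 1: Approximate filter guarantee

Fix $n\le T$. Let $G_t=F_n\cdots F_{t+1}$, with $G_n$ the identity, and let $\chi=\mathbf 1\{|x|>R\}$. If $\mu$ is the hypothesis of a path $z_{1:t}$, the Markov property gives
$$\|G_t(\chi\mu)\|_1=\sum_{z_{t+1:n}}p(z_{t+1:n},y_{t+1:n}\mid z_{1:t},y_{1:t})\;\mathbb P(|x_t|>R\mid z_{1:n},y_{1:n}).$$
By (7), $|m_{t|n}|\le CB$, so (8) bounds each conditional probability by $\eta$. Thus
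$$\|G_t(\chi\mu)\|_1\le\eta\|G_t\mu\|_1.$$
By linearity, this extends to nonnegative combinations of hypotheses, including $\mu_t$ and $F_t\mu_{t-1}$.

Set $\nu_t=G_t\mu_t$. Then $\nu_0=\gamma_n$, $\nu_n=\mu_n$, and $\nu_{t-1}=G_tF_t\mu_{t-1}$. Pointwise,
$$|\mu_t-F_t\mu_{t-1}|\le\eta F_t\mu_{t-1}+\chi F_t\mu_{t-1}+\chi\mu_t.$$
Since $G_t$ is positive,
$$\|\nu_t-\nu_{t-1}\|_1\le2\eta\|\nu_{t-1}\|_1+\eta\|\nu_t\|_1\le3\eta\|\nu_{t-1}\|_1+\eta\|\nu_t-\nu_{t-1}\|_1.$$
As $\eta\le1/4$, we obtain $\|\nu_t-\nu_{t-1}\|_1\le4\eta\|\nu_{t-1}\|_1$. Iterating and using $4\eta T\le1$,
$$\|\nu_n-\nu_0\|_1\le\big((1+4\eta)^n-1\big)\|\nu_0\|_1\le8\eta T\|\nu_0\|_1.\qquad∎$$

## C Proof of Lem. 2: Recombination guarantee

Write $\varphi_j(x)=\varphi_1(x)e^{\xi_j}$ with $\xi_j=\langle\theta_j-\theta_1,u(x)\rangle\in[-\delta,\delta]$. The Taylor polynomial $\sum_{i\le s}\xi_j^i/i!$ has degree at most $s$ in $\theta_j$, so its weighted sums under $w$ and $\hat w$ agree. Each remainder is at most $e\delta^{s+1}/(s+1)!$ in absolute value.

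Both weight vectors are nonnegative and have the same total. Since $\varphi_1(x)\le e\varphi_j(x)$, the error is at most
$$\frac{2e\,\delta^{s+1}}{(s+1)!}\varphi_1(x)\sum_jw_j\le\frac{2e^2\delta^{s+1}}{(s+1)!}\sum_jw_j\varphi_j(x).$$
Finally, $2e^2/(s+1)!\le8$ for $s\ge1$. ∎

## D Proof of Lem. 3: Binning guarantee

Apply App. A with $n=t$ to both paths, using primes for the second. The block rows of $E,E'$ and the blocks of $h,h'$ agree at indices greater than $t-L$.

The last block row of $E^j$ is supported on indices at least $t-j$. By induction on $j$, it equals the last block row of $E'^j$ for $j<L$. Hence the terms $j<L$ of (6) contribute equally to the two means $m,m'$ and to the two covariances $P,P'$ of $x_t$. Bounding the remaining terms gives
$$\|P-P'\|\le C\sum_{j\ge L}\rho^j\le Ce^{-cL},\qquad|m-m'|\le CB\sum_{j\ge L}\rho^j\sqrt{j+1}\le CBe^{-cL}.$$

By (7) and Weyl's inequality, $|\log\det P-\log\det P'|\le d\beta\|P-P'\|$. Also $\|P^{-1}-P'^{-1}\|\le\beta^2\|P-P'\|$. For $|x|\le R$, both $|x-m|$ and $|x-m'|$ are at most $CR$. Substituting into the Gaussian log-density,
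$$|\log\varphi(x)-\log\varphi'(x)|\le C(d+R^2+RB)e^{-cL}\le CR^2e^{-cL}.\qquad∎$$

## E Proof of Thm. 1: MOCHA guarantee

Let $\eta=\varepsilon/(16T)=e^{-\lambda}/16$ and take $R$ from Lem. 1, so that $R\le CdB\lambda$. For $t\le L$, bins are singletons and nothing changes. For $t>L$, Lem. 3 and (2) show that the log-densities within a bin differ by at most $\delta=e^{-6\lambda/s}$ on $\{|x|\le R\}$.

By Lem. 2, the relative error in each bin is at most $8e^{-6\lambda}\le\eta$ on this ball. All hypotheses in a bin share their current mode, so summing over bins verifies the assumption of Lem. 1. Therefore
$$\|\mu_t-\gamma_t\|_1\le\tfrac\varepsilon2\|\gamma_t\|_1.$$
This proves the likelihood bound. The posterior bound follows from $\|\hat\pi_t-\pi_t\|_1\le2\|\mu_t-\gamma_t\|_1/\|\gamma_t\|_1$. ∎

## F Proof of Thm. 2: Horizon-free guarantees

In both cases we will choose $W$ with $\log(8W/\varepsilon)\le C\lambda$. We bound the errors from compression and from restarting by $\varepsilon/2$ each. The copy started at $u=0$ has no restart error.

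**Compression error.** Each restarted system is $\kappa$-regular. By (5) and a union bound, with probability at least $1-\varepsilon/8$, all $2W$ observations of a given copy have norm at most
$$B'=B+\sqrt{\kappa\log(32W/\varepsilon)}\le CB\lambda.$$
On this event, apply Thm. 1 with horizon $2W$, bound $B'$, and accuracy $\varepsilon/4$. Off this event, the error is at most $2$. The expected distance from the exact restarted filter is thus at most $\varepsilon/2$. The same holds for forecasts, since Markov kernels contract the $L^1$ norm.

**Restart error in (a).** We use the two-copy local Doeblin argument of Kleptsyna & Veretennikov (2008) and Douc et al. (2009). Fix a time $n$ whose older copy started at $u>0$, so that $n-u>W$. Let $\pi_n'$ be the exact restarted filter. Given $y_{1:n}$, draw independent paths $S,S'$ of mode–state pairs from the original and restarted posteriors.

We first confine these paths. Let
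$$Y_t=\frac{1-\rho}2\sum_{v\le n}\rho^{|t-v|}|y_v|.$$
The coefficients sum to at most one, so Jensen's inequality shows that $Y_t$ satisfies the moment bound (5). By (7), the conditional state means at time $t$ are at most $C(B+Y_t)$ in both systems.

Set $\mathcal D=[K]\times\{|x|\le R\}$ with $R=C\big(B+\sqrt{d+\log(1/\varepsilon)}\big)$. Applying (8) and averaging over the data gives
$$\mathbb P(S_t\notin\mathcal D),\ \mathbb P(S'_t\notin\mathcal D)\le\varepsilon/100\qquad(u<t\le n).\tag{9}$$

The mode–state transition density $f$ is everywhere at most $f_+=(\kappa/2\pi)^{d/2}$. On $\mathcal D\times\mathcal D$ it is at least
$$f_-=\Pi_{\min}(2\pi\kappa)^{-d/2}\exp\big(-\kappa((1+\kappa)R+B)^2/2\big).$$
Thus $\omega=f_-/f_+\ge e^{-C\lambda}$.

Given the paths, independently mark each $t\in\{n-W+1,\dots,n\}$ in $S$ with probability
$$\frac{f_-\mathbf 1_{\mathcal D}(S_{t-1})\mathbf 1_{\mathcal D}(S_t)}{f(S_{t-1},S_t)},$$
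and do likewise in $S'$. Let $\tau$ be the first time marked in both paths, or $\infty$ if there is none.

Condition on the data. In the joint density of a path and its marks, a marked transition contributes the factor $f_-\mathbf 1_{\mathcal D}(S_{t-1})\mathbf 1_{\mathcal D}(S_t)$, which separates past from future. On $\{\tau=t\}$, exchange $S_{t:n}$ and the marks after $t$ with their primed counterparts. This preserves both the event and the joint density. Hence $S_n$ and $S_n'$ have the same law on $\{\tau<\infty\}$, and
$$\|\pi_n-\pi_n'\|_1\le2\,\mathbb P(\tau=\infty\mid y_{1:n}).$$

Call $t$ good if $S_{t-1},S_t,S'_{t-1},S'_t$ all lie in $\mathcal D$. By (9) and Markov's inequality, at least $W/2$ times are good except with probability $8\varepsilon/100$. Given the paths, each good time is independently marked in both with probability at least $\omega^2$. With $W=\lceil2\omega^{-2}\log(10/\varepsilon)\rceil$,
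$$\mathbb E\|\pi_n-\pi'_n\|_1\le2\big(0.08\,\varepsilon+e^{-\omega^2W/2}\big)\le\varepsilon/2.$$

**Restart error in (b).** We use an information bound in the manner of Sharan et al. (2018). Let $p_t$ and $p'_t$ be the exact original and restarted forecasts in the block $u<t\le u+W$. By the chain rule,
$$\sum_{t=u+1}^{u+W}\mathbb E\,\mathrm{KL}(p_t\,\|\,p_t')=\mathbb E\,\mathrm{KL}\big(p(y_{u+1:u+W}\mid y_{1:u})\,\big\|\,p'(y_{u+1:u+W})\big).$$

By convexity and data processing, this is at most the expected divergence of the law of $(z_{u+1},x_{u+1})$ given $(z_u,x_u)$ from its restarted law. The mode contributes at most $\log K$. Given the new mode $z$, the state contributes
$$\mathrm{KL}\big(\mathcal N(A_zx_u+b_z,Q_z)\,\big\|\,\mathcal N(b_z,Q_z+A_zA_z^\top)\big)\le\tfrac12\kappa^3|x_u|^2+\tfrac d2\log(1+\kappa^3).$$
The sum is therefore at most $C(B^2+d+\log K)$. With $W=\lceil C(B^2+d+\log K)/\varepsilon^2\rceil$, the inequalities of Pinsker and Jensen bound the block average of $\mathbb E\|p_t-p_t'\|_1$ by $\varepsilon/2$. ∎

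## G Proof of Thm. 3: Gaussian mixture lower bound

We construct a posterior with a moment matrix of full rank and show that each Gaussian contributes little to that rank.

**The system.** Let the modes be independent and uniform on $\mathbb Z_K$. Partition $[n]$, $n=2rk$, into sets $I_1,I_1',\dots,I_r,I_r'$ of size $k$.

For each of the $3r$ sets $I\in\{I_j,\,I_j',\,I_j\cup I_j':j\in[r]\}$, the state contains a *delay line* with $n$ layers. Each layer has orthonormal basis $\{e_g:g\in\mathbb Z_K^I\}$. For $i\in I$, let $\sigma_i(z)\in\mathbb Z_K^I$ have entry $z$ at $i$ and zeros elsewhere. For $i\notin I$, let $\sigma_i(z)=0$. On each line:

- $b_z$ equals $(3r)^{-1/2}e_{\sigma_1(z)}$ in layer $1$ and zero elsewhere;
- for $2\le i\le n$, $A_z$ sends $e_g$ in layer $i-1$ to $\frac12e_{g+\sigma_i(z)}$ in layer $i$;
- $A_z$ annihilates layer $n$.

This uses $nr(q^2+2q)\le4kr^2q^2\le r^2q^3$ coordinates. On any remaining coordinates, set $A_z=0$ and $b_z=0$.

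Take $b_0=0$, identity covariances, and $M_z=0$. Then $\|A_z\|\le1/2$ and $|b_z|=1$. The system is therefore $4$-regular, and its posterior does not depend on the data.

**A marginal of the posterior.** Keep only the last layers at time $n$. Marginalisation preserves Gaussianity and cannot increase $L^1$ distance, so it suffices to treat their joint density $\nu$.

Denote the last layers for $I_j$, $I_j'$, and $I_j\cup I_j'$ by $X_j\in\mathbb R^{[q]}$, $X_j'\in\mathbb R^{[q]}$, and $U_j\in\mathbb R^{[q]^2}$. Their total dimension is $m=r(q^2+2q)\le2rq^2$.

Let $a_j,a_j'\in[q]$ encode the modes on $I_j,I_j'$. These $2r$ labels are independent and uniform. Given the labels, the three layers have means
$$\delta e_{a_j},\qquad\delta e_{a_j'},\qquad\delta e_{(a_j,a_j')},\qquad\text{where }\delta=2^{1-n}(3r)^{-1/2}.$$
Each $A_z$ acts between layers as half a permutation, so the joint conditional covariance is $vI$ with $v=\sum_{i=0}^{n-1}4^{-i}\le4/3$.

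**The moment matrix.** Let $\psi(x)=e^{-|x|^2/(2m)}$. For an integrable $\mu$ on $\mathbb R^m$, define the $q^{2r}\times q^{2r}$ matrix
$$\Gamma(\mu)_{g,(a,a')}=\int\prod_{j=1}^rU_{j,g_j}X_{j,a_j}X'_{j,a_j'}\;\psi(x)\mu(x)\,dx,\qquad g_j\in[q]^2.$$
Each monomial involves $3r$ distinct coordinates, and $|\xi|e^{-\xi^2/(2m)}\le\sqrt m$ for all real $\xi$. Hence
$$\|\Gamma(\mu)\|\le q^{2r}m^{3r/2}\|\mu\|_1.\tag{10}$$

Multiplying a component of $\nu$ by $\psi$ gives a multiple of an isotropic Gaussian density. Its mean is scaled by $m/(m+v)\ge1/2$. Its mass is the same for all components and equals
$$(1+v/m)^{-m/2}\exp\Big(-\frac{3r\delta^2}{2(m+v)}\Big)\ge e^{-2}.$$
Under an isotropic Gaussian, the expectation of our monomial is the product of the coordinate means. This product vanishes unless $(a,a')$ equals the component's labels and $g_j=(a_j,a_j')$ for all $j$. Consequently,
$$\Gamma(\nu)=\zeta I\qquad\text{with}\qquad\zeta\ge e^{-2}q^{-2r}(\delta/2)^{3r}.$$

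Substituting the value of $\delta$ and the bound on $m$,
$$\log\frac{q^{2r}m^{3r/2}}\zeta\le2+7r\log q+\tfrac{3r}2\log(6r^2)+6r^2k\log2<8r(rk+\log q),$$
where we used $\frac{3r}2\log(6r^2)\le3r^2$ and $\log q>2$. By (10), every $\hat\nu$ within the stated distance of $\nu$ satisfies $\|\Gamma(\hat\nu)-\zeta I\|<\zeta$. Thus $\Gamma(\hat\nu)$ has full rank $q^{2r}$.

**The rank of one Gaussian.** Let $\varphi$ be any Gaussian density. Then $\psi\varphi$ is proportional to another Gaussian density. Under this law, $U=(U_j)_j$ is a linear function of $X=(X_j,X_j')_j\in\mathbb R^{2rq}$ plus an independent Gaussian vector. Therefore
$$\mathbb E\Big[\prod_{j=1}^rU_{j,g_j}\;\Big|\;X\Big]$$
is a polynomial of degree at most $r$ in $X$.

By the tower property, row $g$ of $\Gamma(\varphi)$ is the image of this polynomial under a linear map that does not depend on $g$. It follows that
$$\operatorname{rank}\Gamma(\varphi)\le\binom{2rq+r}{r}\le\big(e(2q+1)\big)^r\le(9q)^r.$$
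If $\hat\nu$ is a linear combination of $N$ Gaussians, subadditivity of rank gives $q^{2r}\le N(9q)^r$, as claimed. ∎
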